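# Exact Stochastic First-order Oracle Complexity and Critical Batch Size of AMSGrad with Tuned Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with deep learning optimizers suggest that doubling the batch size at best halves the number of training steps. The critical batch size has been defined as the minimizer of the stochastic first-order oracle (SFO) complexity and has been computed from convergence bounds at a fixed learning rate. In this paper, we ask whether the actual SFO complexity still has a nontrivial minimizer when the learning rate is tuned for each batch size $b$. For every problem in a nonconvex class, we determine this complexity, including its leading constant, as the precision $\epsilon$ tends to zero with $b=o(\epsilon^{-2})$. For stochastic gradient descent, batch size one is asymptotically optimal. For AMSGrad, the complexity is asymptotic to $\epsilon^{-4}\Phi(b/\log\epsilon^{-2})$, where $\Phi$ is determined by the large deviations of the gradient noise. We show that $\Phi$ can approximate any positive continuous curve that is largest at infinity, even for a convex loss in three dimensions. In particular, the critical batch size can be of order $\log(1/\epsilon)$ and can save an arbitrarily large factor of oracle calls. For separable convex losses and a second-moment parameter close to one, we also give an explicit batch size whose complexity is optimal within a factor of two.

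## 1. Introduction

### 1.1. Background

Stochastic gradient descent (SGD), momentum methods, and adaptive methods such as AdaGrad [7], Adam [13], and AMSGrad [17] average $b$ stochastic gradients in each step. If $K$ steps are needed, then the stochastic first-order oracle (SFO) complexity is $Kb$.

Shallue et al. [18] and Zhang et al. [20] measured $K$ as a function of $b$. They found a range of perfect scaling, in which $Kb$ is nearly constant, followed by a range in which $Kb$ grows. The model of McCandlish et al. [16] and the analysis of quadratic losses by Ma et al. [14] have the same form.

Iiduka [10] defined the critical batch size to be the global minimizer of $Kb$. For a family of methods with monotone preconditioners, including AMSGrad, he derived two convex rational estimates of $Kb$ and minimized them. The conclusion for the actual complexity is conditional on these estimates fitting it. Related estimates were obtained in [11, 12].

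Other studies concern the interaction between batch size and preconditioning. Zhang et al. [20] analyzed fixed preconditioners on a noisy quadratic model. In that model, Dang et al. [4] proved that the ranking of tuned SGD and tuned Newton's method can reverse as the batch size grows. Malladi et al. [15] derived scaling rules under which the dynamics of Adam are approximately independent of the batch size. Dereich et al. [6] showed that Adam has an asymptotic bias, which they bounded by a multiple of $1/b$. These results do not determine the tuned complexity of a method that learns its preconditioner from the batches.

### 1.2. Motivation

For a constant learning rate $\alpha$ and precision $\epsilon$, the estimate of $Kb$ in [10, Theorem 3.2] has the form

$$
\frac{(c_1/\alpha)\,b^2}{(\epsilon^2-c_3\alpha-c_4)\,b-c_2\alpha},
\tag{1.1}
$$

where the $c_j$ do not depend on $\alpha$ or $b$. For fixed $\alpha$, it has an interior minimizer. For fixed $\alpha/b$, however, it is increasing in $b$. Its minimizer is therefore $b=1$ once $\alpha$ is tuned.

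This leads to the following question.

> *If the learning rate is tuned for each batch size, can a batch size larger than one reduce the actual SFO complexity? What shapes can this complexity have as a function of the batch size?*

Estimates such as (1.1) cannot answer it, because they replace the preconditioner by bounds that do not depend on $b$.

### 1.3. Goal

Our goal is to answer the question for AMSGrad, using the performance measure of [10]. Let $N_\epsilon(b)$ be the actual SFO complexity, minimized over all constant learning rates. We prove the following results.

1. **Exact complexity (Theorem 3.1).** For each problem satisfying the conditions of Section 2 and for $b=o(\epsilon^{-2})$,
$$
N_\epsilon(b)\sim \epsilon^{-4}\,\Phi\!\left(\frac{b}{\log\epsilon^{-2}}\right).
$$
The function $\Phi$ is given by a differential equation involving the Cramér rate function of the stochastic gradients. It does not depend on the momentum coefficient. For SGD and Momentum, it is constant.

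2. **Logarithmic critical batch size (Theorem 3.2).** Under an explicit condition on $\Phi$, the minimizer of $N_\epsilon$ over all batch sizes has order $\log(1/\epsilon)$. The condition already holds for a one-dimensional problem with two-point noise.

3. **Arbitrary shapes (Theorem 3.3).** Up to normalization, $\Phi$ can approximate any positive continuous function on $[0,\infty]$ that is largest at $\infty$. Thus the actual complexity need not be convex or unimodal, and doubling the batch size can divide the number of steps by an arbitrarily large factor.

4. **An explicit batch size (Theorem 3.4).** The effect persists when the second-moment parameter tends to one, and it then occurs at batch sizes independent of $\epsilon$. For separable convex losses with additive noise, a weighted noise-to-gradient ratio minimizes the limiting complexity within a factor of two. The number of steps can decrease like $b^{-3/2}$, and this exponent is optimal in that class.

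The logarithm comes from the running maximum in AMSGrad. The maximum of $n$ batch means has a nontrivial limit when $b$ is proportional to $\log n$, as in the law of large numbers of Erdős and Rényi [8].

## 2. Nonconvex Optimization and Deep Learning Optimizers

### 2.1. Nonconvex optimization

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$, let $\|x\|_H^2:=x^\top Hx$, and let $[d]:=\{1,\dots,d\}$. We minimize a differentiable function $L\colon\mathbb R^d\to\mathbb R$ by using an oracle $\mathsf G_\xi(\theta)=(\mathsf G_{\xi,i}(\theta))_{i\in[d]}$. Put $\sigma_i^2(\theta):=\operatorname{Var}\mathsf G_{\xi,i}(\theta)$. We assume the following conditions.

- **(S1)** $\mathbb E[\mathsf G_\xi(\theta)]=\nabla L(\theta)$ for all $\theta$, and the samples $\xi_{k,j}$ are independent copies of $\xi$.
- **(S2)** There are $P,M>0$ such that, for every $\xi$, the map $\mathsf G_\xi$ is $M$-Lipschitz and $\|\mathsf G_\xi(\theta)\|\le P$ for all $\theta$.
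- **(S3)** After a translation that places the solution at the origin, there is $\mu>0$ such that
$$
w(\theta):=\theta^\top\nabla L(\theta)\ge\mu\min\{\|\theta\|,\|\theta\|^2\}\qquad(\theta\in\mathbb R^d).
$$
- **(S4)** The initial point $\theta_0\neq0$ is deterministic, and $\sigma_i:=\sigma_i(0)$ is positive for some $i$.

Condition (S3) makes the origin the only stationary point and the global minimizer. It does not imply convexity, as the example $L'(\theta)=(2+\sin\theta)\tanh\theta$ shows. We make no assumption on the iterates.

### 2.2. Deep learning optimizers

**Algorithm 1 (AMSGrad).** Choose $\alpha>0$, $\beta,\eta\in[0,1)$, $\underline h>0$, and an integer $b\ge1$. Set $m_{-1}=v_{-1}=0$ and $h_{-1,i}=\underline h$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
g_k&=\frac1b\sum_{j=1}^b\mathsf G_{\xi_{k,j}}(\theta_k),& m_k&=\beta m_{k-1}+(1-\beta)g_k,\\
v_{k,i}&=\eta v_{k-1,i}+(1-\eta)g_{k,i}^2,& h_{k,i}&=\max\{h_{k-1,i},\sqrt{v_{k,i}}\},\\
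H_k&=\operatorname{diag}(h_{k,i}),&\theta_{k+1}&=\theta_k-\alpha H_k^{-1}m_k.
\end{aligned}
$$

The initialization $\underline h>0$ keeps $H_k$ positive definite, as in [1]. If $\underline h\ge P$, then $H_k=\underline hI$ for all $k$. Algorithm 1 is then Momentum with learning rate $\alpha/\underline h$, or SGD if $\beta=0$.

We use the variational inequality measure of [10], evaluated at the solution and with the initial point counted as the first iterate:

$$
\mathrm V(K):=\frac1K\sum_{k=0}^{K-1}\mathbb E[w(\theta_k)].
$$

The actual number of steps and the tuned SFO complexity are

$$
K_\epsilon(b,\alpha):=\inf\{K\ge1:\mathrm V(K)\le\epsilon^2\},\qquad
N_\epsilon(b):=b\,\min_{\alpha>0}K_\epsilon(b,\alpha).
$$

A *critical batch size* $b_\epsilon^\star$ is a minimizer of $N_\epsilon$ over all positive integers.

## 3. Main Results

We fix the problem, $\beta$, and $\underline h$, and let $\epsilon\to0$ along a sequence. We consider two regimes.

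- **(F) Fixed memory.** The parameter $\eta$ is fixed, $\epsilon^2b\to0$, and $b/\log\epsilon^{-2}\to\tau\in[0,\infty]$.
- **(L) Long memory.** The batch size $b$ is fixed, $(1-\eta)\log(1/\epsilon)\to0$, and $\epsilon^2/(1-\eta)\to0$.

All proofs are given in the Appendix.

### 3.1. Exact SFO complexity

For a bounded real random variable $X$ and $r\in[0,\infty)$, define

$$
I_X(y):=\sup_{t\in\mathbb R}\{ty-\log\mathbb E[e^{tX}]\},\qquad z_X(r):=\max\{|y|:I_X(y)\le r\},
$$

and put $z_X(\infty):=\operatorname{ess\,sup}|X|$. With $\omega_j:=(1-\eta)\eta^j$, where $0^0=1$, define

$$
\psi_X(r):=\sup\Big\{\Big(\sum_{j\ge0}\omega_j\,z_X(r_j)^2\Big)^{1/2}: r_j\ge0,\ \sum_{j\ge0}r_j\le r\Big\}.
$$

This function is nondecreasing, with $\psi_X(0)=|\mathbb EX|$ and $\psi_X(\infty)=\operatorname{ess\,sup}|X|$. For $\eta=0$, it equals $z_X$.

Taking $X=\mathsf G_{\xi,i}(\theta)$, define two levels:

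$$
\begin{aligned}
&\text{in (F),}&&p_i(\theta):=\psi_X(1/\tau),\qquad q_i(\theta):=\psi_X(2/\tau);\\
&\text{in (L),}&&p_i(\theta)=q_i(\theta):=\sqrt{(\partial_iL(\theta))^2+\sigma_i^2(\theta)/b}.
\end{aligned}
$$

The level $p_i$ describes the running maximum during the approach to the solution, which takes on the order of $1/(\epsilon^2b)$ steps. The level $q_i$ describes it over the whole run, which takes on the order of $1/(\epsilon^4b)$ steps.

Consider the flow starting from $\theta(0)=\theta_0$ and satisfying

$$
\dot\theta_i(t)=-\frac{\partial_iL(\theta(t))}{h_i(t)},\qquad h_i(t)=\max\Big\{\underline h,\ \max_{s\le t}p_i(\theta(s))\Big\}.
\tag{3.1}
$$

It has a unique solution, which tends to $0$ (Lemma A.5). Define the positive finite constants

$$
\mathcal A:=2\int_0^\infty w(\theta(t))\,dt,\qquad
\mathcal B:=\sum_{i\in[d]}\frac{\sigma_i^2}{h_i^*},\qquad\text{where } h_i^*:=\max\{h_i(\infty),q_i(0)\}.
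\tag{3.2}
$$

**Theorem 3.1.** *Suppose that (S1)–(S4) hold. In each of the regimes (F) and (L), Algorithm 1 satisfies the following.*

*(i) If $\alpha/(\epsilon^2b)\to a\in(0,2/\mathcal B)$, then*
$$
K_\epsilon(b,\alpha)\sim\frac{\mathcal A\,b}{\alpha(2\epsilon^2b-\alpha\mathcal B)}.
$$

*(ii) We have $\epsilon^4N_\epsilon(b)\to\mathcal A\mathcal B$. Every optimal learning rate satisfies $\alpha\sim\epsilon^2b/\mathcal B$.*

*(iii) In regime (F), the product $\mathcal A\mathcal B$ is a continuous function of $\tau\in[0,\infty]$.*

We denote $\mathcal A\mathcal B$ by $\Phi(\tau)$ in regime (F) and by $\Psi(b)$ in regime (L). Neither depends on $\beta$. For SGD and Momentum, Lemma A.5 shows that $\Phi$ is the constant

$$
\Phi_{\mathrm{SGD}}:=\|\theta_0\|^2\sum_{i\in[d]}\sigma_i^2 .
$$

### 3.2. Critical batch size

To locate a global minimizer, we also need to control the batch sizes not covered by Theorem 3.1. Put

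$$
\underline\Phi:=(1-\beta^2)\Big(\sum_i\theta_{0,i}^2\,h_i^-\Big)\Big(\sum_i\frac{\sigma_i^2}{h_i^+}\Big),
$$

where $h_i^-:=\max\{\underline h,\sqrt{1-\eta}\,|\partial_iL(\theta_0)|\}$ and $h_i^+:=\max\{\underline h,\sup_\theta|\partial_iL(\theta)|\}$.

**Theorem 3.2.** *Suppose that (S1)–(S4) hold and that $\eta$ is fixed.*

*(i) If $b/\log\epsilon^{-2}\to\infty$, with no upper restriction on $b$, then $\liminf\epsilon^4N_\epsilon(b)\ge\underline\Phi$.*

*(ii) For SGD, $\min_bN_\epsilon(b)\sim N_\epsilon(1)\sim\Phi_{\mathrm{SGD}}\,\epsilon^{-4}$.*

*(iii) If*
$$
\min_\tau\Phi(\tau)<\min\{\Phi(0),\underline\Phi\},
\tag{3.3}
$$
*then $\epsilon^4N_\epsilon(b_\epsilon^\star)\to\min\Phi$. Moreover, every limit point of $b^\star_\epsilon/\log\epsilon^{-2}$ in $[0,\infty]$ belongs to $(0,\infty)$ and minimizes $\Phi$. In particular, $b_\epsilon^\star=\Theta(\log(1/\epsilon))$.*

### 3.3. Possible shapes of the SFO complexity

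Let $f$ be the Huber function, defined by $f(0)=0$ and $f'(x)=\max\{-1,\min\{x,1\}\}$.

**Theorem 3.3.** *Fix any $\beta,\eta\in[0,1)$ and $\underline h>0$. Let $\phi\colon[0,\infty]\to(0,1]$ be continuous with $\phi(\infty)=1$, and let $\delta\in(0,1)$. Then there is a problem on $\mathbb R^3$ satisfying (S1)–(S4), with an oracle of the form $\mathsf G_\xi=\nabla\ell_\xi$ and with the convex loss $L(\theta)=\underline h\sum_{i=1}^3f(\theta_i)$, such that*

$$
\sup_{\tau\in[0,\infty]}\left|\frac{\Phi(\tau)}{\Phi_{\mathrm{SGD}}\,\phi(\tau)}-1\right|\le\delta
\qquad\text{and}\qquad\underline\Phi=(1-\beta^2)\Phi_{\mathrm{SGD}}.
$$

Hence $\Phi$ can have arbitrarily many local minima. For $b\sim\tau\log\epsilon^{-2}$ with $0<\tau<\infty$, the limit of $N_\epsilon(2b)/N_\epsilon(b)$ can be arbitrarily small or arbitrarily large.

The global minimizer can also be prescribed. Given $0<\tau_-<\tau_+<\infty$ and $R>1$, take $\delta=1/2$ and choose $\phi$ equal to $1$ outside $(\tau_-,\tau_+)$ with $\min\phi<(1-\beta^2)/(4R)$. Theorem 3.2 gives, for all small $\epsilon$,

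$$
\tau_-<\frac{b_\epsilon^\star}{\log\epsilon^{-2}}<\tau_+,\qquad N_\epsilon(b_\epsilon^\star)\le\frac{N_\epsilon(1)}R .
$$

AMSGrad at its critical batch size then also saves a factor of at least $R$ over tuned SGD at any batch size.

### 3.4. Separable losses with long memory

**Theorem 3.4.** *Suppose that (S1)–(S4) hold, that $L(\theta)=\sum_if_i(\theta_i)$ with convex $f_i$, and that $\mathsf G_\xi=\nabla L+\xi$. Suppose also that $\gamma_i:=|f_i'(\theta_{0,i})|\ge\underline h$ for all $i$. Then, in regime (L),*

$$
\Psi(b)=\Big(\sum_i\theta_{0,i}^2\sqrt{\gamma_i^2+\sigma_i^2/b}\Big)\Big(\sum_i\frac{\sigma_i^2}{\sqrt{\gamma_i^2+\sigma_i^2/b}}\Big).
\tag{3.4}
$$

*Extend (3.4) to real $b>0$, and put*

$$
b_0:=\left(\frac{\sum_i\theta_{0,i}^2\,\sigma_i}{\sum_i\theta_{0,i}^2\,\gamma_i}\right)^2 .
$$

*(i) If $b$ lies between $b'$ and $b_0$, then $\Psi(b)\le2\Psi(b')$. In particular, $\Psi(b_0)\le2\inf\Psi$.*

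*(ii) If $b\le b'$, then $\sqrt{b/b'}\le\Psi(b')/\Psi(b)\le\sqrt{b'/b}$.*

Section 4 shows that both exponents in (ii) are optimal.

### 3.5. Discussion

Theorem 3.1(i) confirms the rational form (1.1), with exact constants and without the terms $c_3$ and $c_4$. The constants, however, depend on the batch size. Multiplying the preconditioner by a constant factor leaves $\mathcal A\mathcal B$ unchanged, so the tuned complexity responds only to the relative sizes of its entries and to their growth in time. The batch size changes both. For a constant preconditioner, $\mathcal A\mathcal B$ is the product familiar from regret bounds for diagonal scaling [7].

The quantity $b_0$ is a weighted $\ell_1$ analogue of the gradient noise scale of [16]. In [16], that scale marks the end of perfect scaling. Here, batch sizes far below $b_0$ can also waste samples. Replacing $\eta$ by $\eta^b$, in the spirit of [15], keeps the parameters in regime (L) and therefore does not remove the effect.

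The results have several limitations. They are asymptotic and require bounded stochastic gradients. For $b$ of order $\epsilon^{-2}$ or larger, we prove only a lower bound. The noise in Theorem 3.3 is constructed for the given curve, and (3.3) does not hold for every problem. Adam without the running maximum is not covered.

## 4. Examples

The following examples are evaluations of the formulas in Section 3. In both, $\underline h=1$ and $\xi=\pm1$ with equal probability.

**A logarithmic critical batch size in one dimension.** Let $\beta=\eta=0$, $\theta_0=1$, and $\ell_\xi(\theta)=f(\theta)+\sigma\xi\theta$. Here

$$
I_\xi(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y)\qquad(|y|\le1).
$$

The flow has the constant preconditioner $1+\sigma z_\xi(1/\tau)$, and $q(0)=\sigma z_\xi(2/\tau)$. Hence

$$
\Phi(\tau)=\sigma^2\min\left\{1,\frac{1+\sigma z_\xi(1/\tau)}{\sigma z_\xi(2/\tau)}\right\},\qquad\Phi(0)=\underline\Phi=\sigma^2 .
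$$

At $\tau=2/\log2$, we have $z_\xi(2/\tau)=1$. We also have $z_\xi(1/\tau)<4/5$, because $I_\xi(4/5)>0.36>\frac12\log2$. Thus (3.3) holds for every $\sigma\ge5$, and $b_\epsilon^\star=\Theta(\log(1/\epsilon))$.

**Scaling faster than perfect scaling.** Let $R>1$, $\theta_0=(1,1/R)$, and

$$
\ell_\xi(\theta)=f(\theta_1)+R^4f(\theta_2)+\xi\,(R^2\theta_1+R^3\theta_2).
$$

Formula (3.4) gives

$$
\Psi(b)=R^4\Big(2+y+\frac1y\Big),\qquad y:=\sqrt{\frac{R^4+b}{R^2(1+b)}} .
$$

The unique minimizer is $b=R^2$, which is exactly $b_0$. For $1\ll b\ll R^2$, we have $\Psi(b)\sim R^5b^{-1/2}$, so the tuned number of steps decreases like $b^{-3/2}$. For $R^2\ll b\ll R^4$, we have $\Psi(b)\sim R^3b^{1/2}$.

*Table 1. Limiting SFO complexity for $R=32$.*

| Batch size $b$ | $1$ | $2^2$ | $2^4$ | $2^6$ | $2^8$ | $2^{10}$ | $2^{12}$ | $2^{14}$ |
|---|---|---|---|---|---|---|---|---|
| $\Psi(b)/R^4$ | 24.67 | 16.38 | 9.89 | 6.22 | 4.50 | 4.00 | 4.50 | 6.22 |

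## 5. Conclusion

We have determined the actual SFO complexity of SGD, Momentum, and AMSGrad with tuned constant learning rates, to leading order and for $b=o(\epsilon^{-2})$. For SGD, batch size one is asymptotically optimal. For AMSGrad, a nontrivial critical batch size can survive tuning, because the batch size selects the preconditioner. With fixed memory, it can have order $\log(1/\epsilon)$, and the complexity curve need not be convex or unimodal. With long memory and a separable convex loss with additive noise, a nearly optimal batch size is given by an explicit noise-to-gradient ratio.

## Appendix A

Conditions (S1)–(S4) are assumed throughout. The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on the problem, $\beta$, and $\underline h$, and subscripts indicate any further dependence. Let $\mathcal F_k$ be generated by the samples used before step $k$.

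We have $\|m_k\|\le P$ and $\underline h\le h_{k,i}\le\bar h:=\max\{\underline h,P\}$, so $\|\theta_{k+1}-\theta_k\|\le C\alpha$. Conditions (S2) and (S3) imply $\nabla L(0)=0$ and

$$
\|\nabla L(\theta)\|^2\le Cw(\theta),\qquad\|\theta\|\le C\big(w(\theta)+\sqrt{w(\theta)}\big).
\tag{A.1}
$$

The function $\sigma_i^2(\cdot)$ is Lipschitz. Hence, whenever $\mathrm V(K)\le1$,

$$
\frac1K\sum_{k<K}\mathbb E|\sigma_i^2(\theta_k)-\sigma_i^2|\le C\sqrt{\mathrm V(K)}.
\tag{A.2}
$$

Taking the conditional variance given $\mathcal F_k$ also gives

$$
\mathbb E[m_{k,i}^2]\ge(1-\beta)^2\,\mathbb E[\sigma_i^2(\theta_k)]/b.
\tag{A.3}
$$

### A.1. Lemmas and Theorems

The first lemma is an equality form of the decomposition of Alacaoglu et al. [1, Lemma 1]. Its stationary counterpart for SGD with momentum is due to Yaida [19].

**Lemma A.1.** *For $0\le n<K$,*

$$
\sum_{k=n}^{K-1}\mathbb E[w(\theta_k)]=\frac{\mathbb E[\Gamma_{n,K}]}{2\alpha}+\frac{\alpha(1+\beta)}{2(1-\beta)}\sum_{k=n}^{K-1}\mathbb E\|m_k\|_{H_k^{-1}}^2+\frac{\beta}{1-\beta}\mathbb E[\theta_K^\top m_{K-1}-\theta_n^\top m_{n-1}],
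$$

*where $\Gamma_{n,K}:=\sum_{k=n}^{K-1}(\|\theta_k\|_{H_k}^2-\|\theta_{k+1}\|_{H_k}^2)$ satisfies*

$$
\|\theta_n\|_{H_n}^2-\bar h\|\theta_K\|^2\le\Gamma_{n,K}\le d\bar h\max_{n\le k\le K}\|\theta_k\|^2 .
$$

*Proof.* The update rules give $g_k=m_k+\frac\beta{1-\beta}(m_k-m_{k-1})$ and

$$
\theta_k^\top m_k=\theta_{k+1}^\top m_k+\alpha\|m_k\|^2_{H_k^{-1}}
=\frac{\|\theta_k\|_{H_k}^2-\|\theta_{k+1}\|_{H_k}^2}{2\alpha}+\frac\alpha2\|m_k\|^2_{H_k^{-1}} .
$$

In $\theta_k^\top g_k$, use the first expression for the term multiplied by $\beta/(1-\beta)$ and the second for the other term. Sum over $k$ and use $\mathbb E[\theta_k^\top g_k]=\mathbb E[w(\theta_k)]$. The bounds follow from $H_k\succeq H_{k-1}$ and

$$
\Gamma_{n,K}=\|\theta_n\|_{H_n}^2+\sum_{k=n+1}^{K-1}\|\theta_k\|_{H_k-H_{k-1}}^2-\|\theta_K\|^2_{H_{K-1}} .\qquad\square
$$

The next lemma uses the bounded variation of $H_k^{-1}$, as in [3], and an exponential drift argument of the type in [9].

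**Lemma A.2.** *Let $y_k:=\theta_0-\alpha\sum_{j<k}H_{j-1}^{-1}g_j$. For all $\alpha$, $b$, $\eta$, and $k$, the following hold.*

*(i) $\|\theta_k-y_k\|\le C\alpha$.*

*(ii) $\mathbb E\|\theta_k\|^3\le C(1+\alpha)^3$.*

*(iii) For each $\rho>0$, there are $T_\rho,\alpha_\rho>0$ such that $\mathbb P(\|\theta_k\|>\rho)\le C_\rho e^{-c_\rho b/\alpha}$ whenever $\alpha\le\alpha_\rho$ and $k\ge T_\rho/\alpha$.*

*Proof.* We have

$$
\theta_k-y_k=\alpha\sum_{j<k}(H_{j-1}^{-1}-H_j^{-1})g_j+\frac{\alpha\beta}{1-\beta}\sum_{j<k}H_j^{-1}(m_j-m_{j-1}).
$$

Each diagonal entry of $H_j^{-1}$ is monotone in $j$ and lies in $(0,1/\underline h]$. This bounds the first sum and, after summation by parts, the second. Thus (i) holds.

Put $\pi_k:=1/\det H_{k-1}$, $Q_k:=\pi_kH_{k-1}$, and $U_k:=\|y_k\|_{Q_k}$. These are $\mathcal F_k$-measurable, and $c\|y_k\|\le U_k\le C\|y_k\|$. The $i$th entry of $Q_k$ is $\prod_{l\ne i}h_{k-1,l}^{-1}$, so $Q_{k+1}\preceq Q_k$. Therefore $U_{k+1}\le\|y_k-\alpha H_{k-1}^{-1}g_k\|_{Q_k}\le U_k+C\alpha$. Expanding the square and using the concavity of the square root gives, for $U_k>0$,

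$$
U_{k+1}\le U_k-\alpha\pi_k\frac{y_k^\top g_k}{U_k}+\frac{C\alpha^2}{U_k}.
$$

By (i), $\mathbb E[y_k^\top g_k\mid\mathcal F_k]\ge w(\theta_k)-C\alpha$.

Fix $\rho>0$ and consider the event $U_k\ge\rho+D\alpha$. For all sufficiently large $D$, (i) gives $\|\theta_k\|\ge cU_k$ on this event, and (S3) then gives $w(\theta_k)\ge c_\rho U_k$. These constants do not depend on $D$. Since $\alpha/U_k\le1/D$, we can choose $D=D_\rho$ so large that, on this event,

$$
U_{k+1}\le U_k-2c_\rho\alpha+\alpha\zeta_k .
$$

Here, conditionally on $\mathcal F_k$, the variable $\zeta_k$ is the mean of $b$ independent centered variables bounded by $C$. By Hoeffding's lemma, a sufficiently small $\lambda=\lambda_\rho>0$ satisfies $\mathbb E[e^{\lambda b\zeta_k}\mid\mathcal F_k]\le e^{\lambda c_\rho b}$.

Treating the event and its complement separately, we find that $Z_k:=\mathbb E[e^{\lambda bU_k/\alpha}]$ satisfies

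$$
Z_{k+1}\le e^{-\lambda c_\rho b}Z_k+e^{\lambda b(\rho+C_\rho\alpha)/\alpha}.
$$

Iteration and Markov's inequality give, for $x\ge0$,

$$
\mathbb P\big(U_k\ge\max\{U_0-c_\rho\alpha k,\rho\}+C_\rho\alpha+x\big)\le C_\rho e^{-\lambda bx/\alpha}.
$$

Integrating this bound with $\rho=1$ and using (i) proves (ii). Applying it with both $\rho$ and $x$ replaced by a small constant multiple of $\rho$ proves (iii). $\square$

**Lemma A.3.** *If $\epsilon$ is sufficiently small and $\mathrm V(K)\le\epsilon^2$, then*

$$
K\epsilon^2\ge c(1+1/\alpha)\qquad\text{and}\qquad\alpha\le C\epsilon^2b(1+\alpha).
$$

*Proof.* Since each step has length at most $C\alpha$, we have $\|\theta_k\|\ge\|\theta_0\|/2$ for $0\le k\le c/\alpha$. Thus $K\mathrm V(K)\ge c\min\{K,1+1/\alpha\}$. For small $\epsilon$, the minimum cannot be $K$, and the first inequality follows.

By (A.2), (A.3), and (S4), we have $\sum_{k<K}\mathbb E\|m_k\|^2\ge cK/b$. Lemma A.1 with $n=0$ and Lemma A.2(ii) now give

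$$
\epsilon^2\ge\frac{c\alpha}b-\frac{C(1+\alpha)^2}{\alpha K}\ge\frac{c\alpha}b-C(1+\alpha)\epsilon^2,
$$

where the last step uses the first inequality. $\square$

Extend the independent samples to negative times. For a fixed point $\vartheta\in\mathbb R^d$, define the stationary sequences

$$
Y_{k,i}(\vartheta):=\frac1b\sum_{j=1}^b\mathsf G_{\xi_{k,j},i}(\vartheta),\qquad
S_{k,i}(\vartheta):=\Big(\sum_{j\ge0}\omega_jY_{k-j,i}(\vartheta)^2\Big)^{1/2}.
$$

For every realization, $S_{k,i}$ is $M$-Lipschitz in $\vartheta$. Minkowski's inequality, $\|\theta_k-\theta_{k-j}\|\le C\alpha j$, and $\sum_j\omega_jj^2\le2/(1-\eta)^2$ give

$$
-\frac{C\alpha}{1-\eta}-P\eta^{(k+1)/2}\le\sqrt{v_{k,i}}-S_{k,i}(\theta_k)\le\frac{C\alpha}{1-\eta}.
\tag{A.4}
$$

We use Cramér's theorem in the following form [5, Theorem 2.2.3 and the remarks following it]. Let $Y$ be the mean of $b$ independent copies of $X$. Then $\mathbb P(Y\in F)\le2e^{-b\inf_FI_X}$ for every closed set $F$, and $\liminf_{b\to\infty}b^{-1}\log\mathbb P(Y\in O)\ge-\inf_OI_X$ for every open set $O$.

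**Lemma A.4.** *Fix $\vartheta$ and $i$. In either regime, the maximum of $S_{k,i}(\vartheta)$ over a deterministic interval of $n$ steps converges in probability to $p_i(\vartheta)$ if $n\asymp1/(\epsilon^2b)$, and to $q_i(\vartheta)$ if $n\asymp1/(\epsilon^4b)$. Consequently, $p_i$ is $M$-Lipschitz. Moreover, $\psi_X$ is continuous on $[0,\infty]$ for every bounded $X$.*

*Proof.* The function $I_X$ is convex and lower semicontinuous and vanishes only at $\mathbb EX$. The closure of its domain is the convex hull of the support of $X$. Hence the endpoints of the interval $\{I_X\le r\}$ are continuous in $r$, and $z_X$ is continuous on $[0,\infty]$. In particular, $z_X$ is uniformly continuous on $[0,\infty)$. Rescaling an allocation $(r_j)$ from budget $r$ to budget $r'$ changes each entry by at most $|r-r'|$, so $\psi_X$ is continuous on $[0,\infty)$. Spreading a large budget equally over finitely many indices gives continuity at $\infty$.

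Now put $X=\mathsf G_{\xi,i}(\vartheta)$ and omit $i$ and $\vartheta$ from the notation.

*Regime (L).* The variable $S_k^2$ is a weighted sum of independent variables in $[0,P^2]$. Its mean is $p^2$, and $\sum_j\omega_j^2\le1-\eta$. Hoeffding's inequality gives $\mathbb P(|S_k^2-p^2|>\delta)\le2e^{-c\delta^2/(1-\eta)}$. A union bound over $O(\epsilon^{-4})$ steps proves the claim.

*Regime (F).* We have $n\to\infty$ and $(\log n)/b\to r$, where $r=1/\tau$ or $r=2/\tau$, respectively. We must show that the maximum tends to $\psi_X(r)$. Restricting the sum in $S_k$ to $j<J$ decreases $S_k$ by at most $P\eta^{J/2}$.

The upper bound is trivial if $r=\infty$. If $r<\infty$, then $b\to\infty$. Cramér's upper bound gives $\mathbb P(I_X(Y_k)>x)\le2e^{-bx}$ for $x\ge0$, so $\mathbb E[e^{(1-\delta)bI_X(Y_k)}]\le2/\delta$ for $\delta\in(0,1)$. Let $r'>r$ and choose $\delta$ with $(1-\delta)r'>r$. The probability that $\sum_{j<J}I_X(Y_{k-j})>r'$ for some $k$ in the interval is at most

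$$
n(2/\delta)^Je^{-(1-\delta)br'}\to0 .
$$

Outside this event, the inequality $|Y_k|\le z_X(I_X(Y_k))$ gives $S_k\le\psi_X(r')+P\eta^{J/2}$ throughout the interval. Let $r'\downarrow r$ and $J\to\infty$.

For the lower bound, first suppose $0<r<\infty$, and fix $\delta>0$. Choose $r_0,\dots,r_{J-1}$ with $\sum_j r_j<r$ and $(\sum_{j<J}\omega_jz_X(r_j)^2)^{1/2}>\psi_X(r)-\delta$. By Cramér's lower bound, the event

$$
|Y_{k-j}|>z_X(r_j)-\delta\quad\text{for all }j<J
$$

has probability at least $\exp(-b(\sum_jr_j+o(1)))$. On this event, $S_k>\psi_X(r)-2\delta$. The interval contains $\lfloor n/J\rfloor=e^{b(r+o(1))}$ disjoint windows of length $J$, so one such event occurs with probability tending to one.

If $r=0$, the lower bound follows from the law of large numbers. If $r=\infty$, choose a point of the support of $X$ with the largest absolute value. All $bJ$ samples in a window lie within $\delta$ of it with probability $e^{-O(b)}$, for fixed $\delta$ and $J$. Since $(\log n)/b\to\infty$, such a window occurs with probability tending to one. Let $\delta\to0$ and $J\to\infty$.

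Finally, $p_i$ is a pointwise limit in probability of $M$-Lipschitz functions, so it is $M$-Lipschitz. $\square$

**Lemma A.5.** *The flow (3.1) has a unique solution, $\theta(t)\to0$, and*

$$
\mathcal A=\sum_i\Big(h_i(0)\,\theta_{0,i}^2+\int_0^\infty\theta_i(t)^2\,dh_i(t)\Big)\in(0,\infty).
$$

*Proof.* The right-hand side of (3.1) is bounded and is a Lipschitz function of the past path in the supremum norm. Picard iteration gives a unique global solution.

By (S3), $L$ is coercive. Since $\frac d{dt}L(\theta(t))\le-\|\nabla L(\theta(t))\|^2/\bar h$, the path is bounded and $\|\nabla L(\theta(t))\|^2$ is integrable. This function is also Lipschitz in $t$, so it tends to zero. Condition (S3) then gives $\theta(t)\to0$. The formula follows by integrating $2w(\theta(t))=-\sum_ih_i(t)\frac d{dt}\theta_i(t)^2$ by parts. $\square$

**Theorem A.1.** *In either regime, suppose that $\alpha/(\epsilon^2b)\to a\in(0,\infty)$ and $\epsilon^4bK\to\kappa\in(0,\infty)$. Then*

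$$
\frac{\mathrm V(K)}{\epsilon^2}\to\frac{\mathcal A}{2a\kappa}+\frac{a\mathcal B}2 .
$$

*Proof.* The hypotheses give

$$
\frac\alpha{1-\eta}\to0,\qquad\frac b\alpha\asymp\epsilon^{-2},\qquad\alpha K\epsilon^2\to a\kappa,\qquad\frac{\alpha^2K}b\to a^2\kappa .
$$

For fixed $T>0$, put $n_T:=\lceil T/\alpha\rceil$. Then $n_T/K\to0$.

*Step 1: the first $n_T$ steps.* We use the ODE method, which was applied to Adam in [2]. The additional task is to identify the running maximum. Put

$$
\tilde h_{k,i}:=\max\Big\{\underline h,\max_{j\le k}p_i(\theta_j)\Big\},\qquad\tilde H_k:=\operatorname{diag}(\tilde h_{k,i}).
$$

The iterates up to time $n_T$ lie in a fixed ball. Fix $\delta>0$, take a finite $\delta$-net of this ball, and cover $[0,n_T]$ by consecutive blocks of $\lceil\delta/\alpha\rceil$ steps. The number of blocks is bounded. By Lemma A.4, with probability tending to one, every block maximum of $S_{k,i}(\vartheta)$ is within $\delta$ of $p_i(\vartheta)$, for every $i$ and every net point $\vartheta$.

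The iterates move by at most $C\delta$ within a block. On the above event, (A.4) therefore has two consequences for small $\epsilon$:

- For every $k\le n_T$, we have $\sqrt{v_{k,i}}\le p_i(\theta_k)+C\delta$.
- Every complete block other than the first contains an index $k$ with $\sqrt{v_{k,i}}\ge p_i(\theta_k)-C\delta$. Here we use $\eta^{\delta/(2\alpha)}\to0$.

If $k\ge3\delta/\alpha$, then each $j\le k$ lies in, or in a block adjacent to, a block other than the first that is completed by time $k$. Hence $|h_{k,i}-\tilde h_{k,i}|\le C\delta$ for $3\delta/\alpha\le k\le n_T$.

The martingale $\alpha\sum_{j<k}H_{j-1}^{-1}(g_j-\nabla L(\theta_j))$ has second moment $O(\alpha)$ at $k=n_T$. Doob's inequality and Lemma A.2(i) thus give, with probability tending to one,

$$
\max_{k\le n_T}\Big\|\theta_k-\theta_0+\alpha\sum_{j<k}\tilde H_j^{-1}\nabla L(\theta_j)\Big\|\le C_T\delta .
$$

The sampled flow $\theta(\alpha k)$ satisfies the same relation, with its own running maximum, up to an error $O(\alpha)$. The $j$th summand is a Lipschitz function of $(\theta_0,\dots,\theta_j)$ in the maximum norm. Since $\delta$ is arbitrary, the discrete Gronwall inequality gives $\max_{k\le n_T}\|\theta_k-\theta(\alpha k)\|\to0$ in probability. Consequently, $h_{n_T,i}\to h_i(T)$ in probability, and bounded convergence gives

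$$
\alpha\sum_{k<n_T}\mathbb E[w(\theta_k)]\to\int_0^Tw(\theta(t))\,dt .
\tag{A.5}
$$

*Step 2: the remaining steps.* Fix $\rho>0$ and $T\ge T_\rho$. By Lemma A.2(iii), the event $\mathcal E:=\{\max_{n_T\le k\le K}\|\theta_k\|\le\rho\}$ fails with probability $O(\epsilon^{-4}e^{-c'/\epsilon^2})$ for some $c'>0$. For every realization, $\|\theta_k\|=O(\epsilon^{-2})$ for $k\le K$. Hence

$$
\mathbb E\max_{n_T\le k\le K}\|\theta_k\|^2\le\rho^2+o(1).
\tag{A.6}
$$

On $\mathcal E$, (A.4) gives $|\sqrt{v_{k,i}}-S_{k,i}(0)|\le M\rho+o(1)$ for $n_T\le k\le K$. Fix $s\in(0,1]$ and apply Lemma A.4 to the steps between $n_T$ and $\lfloor sK\rfloor$. Together with Step 1, this gives

$$
\big|h_{\lfloor sK\rfloor,i}-\max\{h_i(T),q_i(0)\}\big|\le M\rho+o_{\mathbb P}(1).
$$

Letting $T\to\infty$ and then $\rho\to0$ shows that $h_{\lfloor sK\rfloor,i}\to h_i^*$ in probability. By bounded convergence, also in the variable $s$,

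$$
\frac1K\sum_{k<K}\mathbb E\Big|\frac1{h_{k,i}}-\frac1{h_i^*}\Big|^2\to0 .
\tag{A.7}
$$

*Step 3: the noise term.* Write $m_k=\bar m_k+\tilde m_k$, where $\bar m_k:=(1-\beta)\sum_{j=0}^k\beta^{k-j}\nabla L(\theta_j)$. Jensen's inequality and (A.1) give $\sum_{k<K}\mathbb E\|\bar m_k\|^2\le CK\mathrm V(K)$.

The variable $\tilde m_{k,i}$ is a sum of martingale differences, one for each sample, and the squares of their bounds sum to at most $C/b$. Orthogonality and the Azuma–Hoeffding inequality give

$$
\mathbb E[\tilde m_{k,i}^2]=\frac{(1-\beta)^2}b\sum_{j=0}^k\beta^{2(k-j)}\mathbb E[\sigma_i^2(\theta_j)],\qquad\mathbb E[\tilde m_{k,i}^4]\le\frac C{b^2}.
\tag{A.8}
$$

Lemma A.1 with $n=n_T$, together with (A.5) and (A.6), now gives

$$
\alpha K\mathrm V(K)\le O(1)+C\alpha^2\big(K\mathrm V(K)+K/b\big).
$$

Since $\alpha\to0$ and $\alpha^2K/b=O(1)$, it follows that $\mathrm V(K)=O(\epsilon^2)$. Thus $\frac bK\sum_{k<K}\mathbb E\|\bar m_k\|^2=O(\epsilon^2b)\to0$. By (A.2) and (A.8),

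$$
\frac bK\sum_{k<K}\mathbb E[\tilde m_{k,i}^2]\to\frac{1-\beta}{1+\beta}\,\sigma_i^2 .
$$

The Cauchy–Schwarz inequality, (A.7), and the fourth moment bound allow us to replace $1/h_{k,i}$ by $1/h_i^*$. Since $n_T/K\to0$, we obtain

$$
\frac bK\sum_{k=n_T}^{K-1}\mathbb E\|m_k\|^2_{H_k^{-1}}\to\frac{1-\beta}{1+\beta}\,\mathcal B .
\tag{A.9}
$$

*Step 4: conclusion.* Lemma A.1, (A.6), and (A.9) give

$$
\limsup\Big|\alpha\sum_{k=n_T}^{K-1}\mathbb E[w(\theta_k)]-\frac{a^2\kappa\mathcal B}2\Big|\le C\rho^2 .
$$

Add (A.5), and let $T\to\infty$ and then $\rho\to0$. This yields $\alpha K\mathrm V(K)\to(\mathcal A+a^2\kappa\mathcal B)/2$. Dividing by $\alpha K\epsilon^2\to a\kappa$ proves the theorem. $\square$

### A.2. Proof of Theorem 3.1

For $a\in(0,2/\mathcal B)$, put $\kappa(a):=\mathcal A/(a(2-a\mathcal B))$. The limit in Theorem A.1 is at most one exactly when $a<2/\mathcal B$ and $\kappa\ge\kappa(a)$. The function $\kappa(\cdot)$ has the unique minimizer $a=1/\mathcal B$, with value $\mathcal A\mathcal B$.

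(i) Let $\kappa>\kappa(a)$ and $K=\lceil\kappa/(\epsilon^4b)\rceil$. Theorem A.1 gives $\mathrm V(K)<\epsilon^2$ for small $\epsilon$. Thus $\limsup\epsilon^4bK_\epsilon(b,\alpha)\le\kappa(a)$. By Lemma A.3, $\epsilon^4bK_\epsilon(b,\alpha)$ is bounded away from zero. Theorem A.1 then shows that each of its limit points is at least $\kappa(a)$.

(ii) Part (i) with $a=1/\mathcal B$ gives $\limsup\epsilon^4N_\epsilon(b)\le\mathcal A\mathcal B$. Let $\alpha$ be any optimal learning rate and let $K=K_\epsilon(b,\alpha)$. Since $\epsilon^2b\to0$, Lemma A.3 gives $\alpha\le C\epsilon^2b$ and $\alpha K\epsilon^2\ge c$. Together with $\epsilon^4bK=O(1)$, this places $(\alpha/(\epsilon^2b),\epsilon^4bK)$ in a compact subset of $(0,\infty)^2$. By Theorem A.1, every limit point $(a,\kappa)$ satisfies $a<2/\mathcal B$ and

$$
\mathcal A\mathcal B\le\kappa(a)\le\kappa\le\mathcal A\mathcal B .
$$

Hence $\kappa=\mathcal A\mathcal B$ and $a=1/\mathcal B$.

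(iii) Fix a metric on $[0,\infty]$ and let $\tau_n\to\tau$. Every value in $[0,\infty]$ is realized by some sequence in regime (F). By (ii), we can therefore choose $\epsilon_n\le1/n$ and $b_n$ such that $\epsilon_n^2b_n\le1/n$, the ratio $b_n/\log\epsilon_n^{-2}$ is within $1/n$ of $\tau_n$, and $|\epsilon_n^4N_{\epsilon_n}(b_n)-\Phi(\tau_n)|\le1/n$. This new sequence is in regime (F) with limit $\tau$. Applying (ii) to it gives $\Phi(\tau_n)\to\Phi(\tau)$. $\square$

### A.3. Proof of Theorem 3.2

(i) It suffices to consider sequences with $\mathrm V(K)\le\epsilon^2$ and $Kb=O(\epsilon^{-4})$. Lemma A.3 gives $K\ge c\epsilon^{-2}$, so $b=O(K)$.

Fix $\delta\in(0,1)$. Since $w\ge0$, for small $\epsilon$ there is an integer $n\in[(1-\delta)K,K-1]$ with $\mathbb E[w(\theta_n)]\le2\epsilon^2/\delta$. By (A.1), $\mathbb E\|\theta_n\|\to0$. Lemma A.2(ii) then gives

$$
\mathbb E\|\theta_n\|^2\le\big(\mathbb E\|\theta_n\|\cdot\mathbb E\|\theta_n\|^3\big)^{1/2}=o(1)(1+\alpha)^{3/2}.
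$$

Apply Lemma A.1 to the steps $0,\dots,n-1$. The terms containing $\theta_n$ are $o(1)(1/\alpha+\alpha)$, and hence $o(1)(1/\alpha+\alpha K/b)$. For the initial term, Jensen's inequality gives $\mathbb E[h_{0,i}]\ge h_i^-$.

By Hoeffding's inequality, the probability that $|g_{k,i}|>h_i^++\delta$ for some $i$ and some $k<K$ is at most $2dKe^{-c\delta^2b}$. This is $o(1/b)$, because $b/\log\epsilon^{-2}\to\infty$. Outside this event, $h_{k,i}\le h_i^++\delta$ for all $k<K$. Hence (A.2) and (A.3) give

$$
\sum_{k<n}\mathbb E\|m_k\|_{H_k^{-1}}^2\ge\frac Kb\Big((1-\delta)(1-\beta)^2\sum_i\frac{\sigma_i^2}{h_i^++\delta}-o(1)\Big).
$$

Combining these estimates, we obtain

$$
K\epsilon^2\ge(1-o(1))\left[\frac1{2\alpha}\sum_i\theta_{0,i}^2h_i^-+\frac{\alpha K}{2b}(1-\delta)(1-\beta^2)\sum_i\frac{\sigma_i^2}{h_i^++\delta}\right].
$$

Square both sides, use $(x+y)^2\ge4xy$, and multiply by $b/K$. Letting $\epsilon\to0$ and then $\delta\to0$ gives $\liminf\epsilon^4Kb\ge\underline\Phi$.

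(ii) For SGD, $\Phi\equiv\underline\Phi=\Phi_{\mathrm{SGD}}$. Every sequence of batch sizes has a subsequence along which $b/\log\epsilon^{-2}$ converges in $[0,\infty]$. Apply Theorem 3.1 if the limit is finite and part (i) otherwise. This gives $\liminf\epsilon^4\min_bN_\epsilon(b)\ge\Phi_{\mathrm{SGD}}$. By Theorem 3.1, $b=1$ attains this limit.

(iii) Theorem 3.1 gives $\limsup\epsilon^4N_\epsilon(b_\epsilon^\star)\le\min\Phi$. Suppose that $b_\epsilon^\star/\log\epsilon^{-2}\to\tau$ along a subsequence. Part (i) and (3.3) exclude $\tau=\infty$. Theorem 3.1 therefore applies and gives $\epsilon^4N_\epsilon(b^\star_\epsilon)\to\Phi(\tau)$. Thus $\Phi(\tau)=\min\Phi$, and (3.3) excludes $\tau=0$. $\square$

### A.4. Proof of Theorem 3.3

Multiplying $\underline h$ and all the losses by the same constant leaves the ratios in the theorem unchanged. We may therefore assume $\underline h=1$.

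Let $\xi$ be uniform on $[-1,1]$, and put

$$
u(\tau):=\psi_{1+\xi}(1/\tau),\qquad u_0(\tau):=\psi_\xi(1/\tau).
$$

Both functions are continuous and nonincreasing. We have $u_0\le1$, and $u_0(\tau)>0$ for finite $\tau$.

The rate function of $1+\xi$ increases continuously from $0$ to $\infty$ on $[1,2)$. Hence $z:=z_{1+\xi}$ is strictly increasing, from $1$ to $2$. For $r<r'<\infty$, adding $r'-r$ to the entry $r_0$ of an allocation gives

$$
\psi_{1+\xi}(r')^2\ge\psi_{1+\xi}(r)^2+\omega_0\min_{0\le x\le r}\{z(x+r'-r)^2-z(x)^2\}>\psi_{1+\xi}(r)^2 .
$$

Thus $u$ is a decreasing homeomorphism from $[0,\infty]$ onto $[1,2]$.

Choose a smooth function $\chi\colon\mathbb R\to[0,1]$ supported in $[3/2,5/2]$ with $\chi(2)=1$. For a smooth, compactly supported function $W\ge0$, to be chosen below, define

$$
s(x,y):=1+\chi(x)\,W\Big(\frac{3-y}{3-x}\Big),
$$

where $s=1$ whenever $\chi(x)=0$. Take $\theta_0=(3,3,0)$ and

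$$
\ell_\xi(\theta):=f(\theta_1)+(1+\xi)f(\theta_2)+f(\theta_3)+\xi\,s(\theta_1,\theta_2)\sin\theta_3 .
$$

The expected loss is $\sum_if(\theta_i)$. Since $s-1$ is smooth and compactly supported, (S1)–(S4) hold. On the plane $\theta_3=0$,

$$
\nabla\ell_\xi(\theta)=\big(f'(\theta_1),\ (1+\xi)f'(\theta_2),\ \xi\,s(\theta_1,\theta_2)\big).
$$

Hence $(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(0,0,1/3)$ and $\Phi_{\mathrm{SGD}}=6$. Since $h_i^-=h_i^+=1$, we also have $\underline\Phi=6(1-\beta^2)$.

The flow stays in this plane. There, the homogeneity $\psi_{cX}=|c|\psi_X$ gives

$$
p_1=|f'(\theta_1)|,\qquad p_2=u\,|f'(\theta_2)|,\qquad p_3=u_0\,s(\theta_1,\theta_2).
$$

Thus $h_1\equiv1$ and $h_2\equiv u$, and Lemma A.5 gives $\mathcal A=9(1+u)$.

For $0\le t\le2$, we have $\theta_1(t)=3-t$ and $\theta_2(t)=3-t/u$. For $t>2$, we have $\chi(\theta_1(t))=0$. The maximum of $s$ along the path is therefore $1+W(1/u)$. Since $q_3(0)\le1$, we obtain

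$$
h_3^*=\max\big\{1,\ u_0\,(1+W(1/u))\big\},\qquad\Phi=\frac{3(1+u)}{h_3^*}.
$$

Put $F:=(1+u)/(2\phi)$. Then $F$ is continuous, $F\ge1$, $F(\infty)=1$, and $\Phi/(\Phi_{\mathrm{SGD}}\phi)=F/h_3^*$. Since $h_3^*\ge1$, it suffices to choose $W$ so that $|h_3^*-F|\le\delta$ for all $\tau$.

Take a finite $\tau_1$ such that $F\le1+\delta/2$ on $[\tau_1,\infty]$. Define a continuous function $W_0\ge0$ on $[1/2,1]$ by

$$
W_0\Big(\frac1{u(\tau)}\Big):=\frac{F(\tau)}{\max\{u_0(\tau),u_0(\tau_1)\}}-1 .
$$

With $W_0$ in place of $W$, the expression for $h_3^*$ equals $F$ for $\tau\le\tau_1$ and lies in $[1,F]$ for $\tau>\tau_1$. It is therefore within $\delta/2$ of $F$. Finally, choose a smooth, compactly supported $W\ge0$ with $|W-W_0|\le\delta/2$ on $[1/2,1]$. Since $u_0\le1$, this changes $h_3^*$ by at most $\delta/2$. $\square$

### A.5. Proof of Theorem 3.4

Each coordinate of the flow moves monotonically toward zero. By convexity, $|f_i'(\theta_i(t))|$ is nonincreasing. Hence $h_i(t)\equiv h_i^*=\sqrt{\gamma_i^2+\sigma_i^2/b}$, and Lemma A.5 gives (3.4).

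Put $x:=b^{-1/2}$ and denote the two factors in (3.4) by $\mathcal A(x)$ and $\mathcal B(x)$. The functions $\mathcal A(x)$ and $x\mathcal B(x)$ are nondecreasing, while $\mathcal A(x)/x$ and $\mathcal B(x)$ are nonincreasing. This proves (ii).

For (i), put $\bar\gamma:=\sum_i\theta_{0,i}^2\gamma_i$ and $\bar\sigma:=\sum_i\theta_{0,i}^2\sigma_i$, so that $x_0:=b_0^{-1/2}=\bar\gamma/\bar\sigma$. Let $x':=(b')^{-1/2}$. We have

$$
\max\{\bar\gamma,\bar\sigma x\}\le\mathcal A(x)\le\bar\gamma+\bar\sigma x .
$$

If $x'\le x\le x_0$, then $\mathcal A(x)\le2\bar\gamma\le2\mathcal A(x')$ and $\mathcal B(x)\le\mathcal B(x')$. If $x_0\le x\le x'$, then $\mathcal A(x)/x\le2\bar\sigma\le2\mathcal A(x')/x'$ and $x\mathcal B(x)\le x'\mathcal B(x')$. In both cases, multiplying the two inequalities gives $\Psi(b)\le2\Psi(b')$. $\square$

## References

[1] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. In *International Conference on Machine Learning*, 2020.

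[2] A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 31:244–274, 2021.

[3] X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. In *International Conference on Learning Representations*, 2019.

[4] X. Dang, K. Wen, and S. Malladi. The best optimizer depends on batch size. arXiv:2610.08975, 2026.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Second edition, Springer, 1998.

[6] S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

[7] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

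[8] P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23:103–111, 1970.

[9] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[10] H. Iiduka. Minimization of stochastic first-order oracle complexity of adaptive methods for nonconvex optimization. arXiv:2112.07163, 2021.

[11] H. Iiduka. Critical batch size minimizes stochastic first-order oracle complexity of deep learning optimizer using hyperparameters close to one. arXiv:2208.09814, 2022.

[12] K. Imaizumi and H. Iiduka. Iteration and stochastic first-order oracle complexities of stochastic gradient descent using constant and decaying learning rates. arXiv:2402.15344, 2024.

[13] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

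[14] S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In *International Conference on Machine Learning*, 2018.

[15] S. Malladi, K. Lyu, A. Panigrahi, and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. In *Advances in Neural Information Processing Systems*, 2022.

[16] S. McCandlish, J. Kaplan, D. Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.

[17] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018.

[18] C. J. Shallue, J. Lee, J. Antognini, J. Sohl-Dickstein, R. Frostig, and G. E. Dahl. Measuring the effects of data parallelism on neural network training. *Journal of Machine Learning Research*, 20:1–49, 2019.

[19] S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. In *International Conference on Learning Representations*, 2019.

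[20] G. Zhang, L. Li, Z. Nado, J. Martens, S. Sachdeva, G. E. Dahl, C. J. Shallue, and R. Grosse. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. In *Advances in Neural Information Processing Systems*, 2019.
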